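# A Short Proof of Asymptotic Normality for the Modified Transformation-Kernel Estimator of Copula Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wen and Wu showed that their modified transformation-kernel estimator of a copula density is asymptotically normal. Their proof rests on an earlier limit theorem, which in turn draws on the theory of the empirical copula process. We give a short, self-contained proof. The effect of replacing the margins by ranks is controlled by the mean value theorem, conditioning on one coordinate, and a Riemann sum. We assume an i.i.d. bivariate sample with continuous margins and a copula density that is twice continuously differentiable near the interior point of interest. The kernel is Gaussian, the bandwidth $h$ is nonrandom with $nh^2\to\infty$ and $nh^6=O(1)$, and the tapering parameters are nonrandom and of order $O(h^2)$. These conditions are weaker than those of the original theorem.

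JEL Classification: C14

Keywords: *copula density; kernel estimation; ranks; probit transformation; asymptotic normality*

## 1 Introduction

A bivariate distribution with continuous margins $F_X$ and $F_Y$ can be written as $C(F_X(x),F_Y(y))$ for a unique copula $C$ (Sklar, 1959). The density $c$ of $C$ lives on the unit square and is often unbounded at its corners, so it is awkward to estimate by direct smoothing. Charpentier et al. (2007) therefore smooth on the probit scale and transform back. Wen and Wu (2020) multiply this transformation-kernel estimator (TKE) by a taper and renormalize it. Their main result, Theorem 1 of that paper, is the pointwise asymptotic normality of the resulting modified transformation-kernel estimator (MTK).

The main difficulty is that the estimator is computed from ranks. Wen and Wu handle it by invoking the limit theorem for the TKE due to Geenens et al. (2017). That theorem treats the estimator as an integral against the empirical copula and draws on the results of Segers (2012) for the empirical copula process. This route brings with it global bounds on $c$ and on the second derivatives of $C$, and it requires $h\sim n^{-a}$ with $a<1/4$.

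Related estimators have been treated in other ways. Fermanian (2005) and Faugeras (2009) study untransformed kernel estimators by Taylor expansions, of second or higher order, in the errors of the pseudo-data. Faugeras states an equivalence with the known-margin estimator for compactly supported kernels and densities with bounded second derivatives. Janssen et al. (2014) prove asymptotic normality of the Bernstein estimator with unknown margins. None of these results covers the TKE or the MTK.

This note proves the theorem of Wen and Wu directly, under the local conditions listed in the abstract. Apart from elementary probability, it uses only the Dvoretzky–Kiefer–Wolfowitz inequality for a univariate sample and the Lindeberg central limit theorem. The empirical copula process does not appear, and the kernel is differentiated only once. The key observation is that the leading effect of ranking one coordinate is a constant times the difference between two approximations of the same *one-dimensional* integral. One is a Riemann sum and the other is a sample mean. Both are much more accurate than a two-dimensional density estimate.

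Several ingredients have precedents. The splitting of a product kernel into three terms was used for wavelet coefficients by Genest et al. (2009); see also Autin et al. (2010). Conditioning on one coordinate is the basic device in the study of concomitants of order statistics (Bhattacharya, 1974). Smoothers in which only one coordinate is ranked were studied by Yang (1981) and Stute (1984). The argument for known margins is the classical one of Parzen (1962), and the factorization of the MTK in (2.2) below is that of Wen and Wu. Our contribution is to combine these devices, through an exponential envelope for the kernel, into a short proof.

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Appendix A lists the assumptions and Appendix B contains the complete proofs.

## 2 Estimator

### 2.1 Preliminaries

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample with continuous margins, and put $U_i=F_X(X_i)$ and $V_i=F_Y(Y_i)$. The pseudo-data $\hat U_i$ and $\hat V_i$ are the ranks of $X_i$ and $Y_i$ divided by $n+1$. Almost surely there are no ties, and these ranks are also the ranks of $U_i$ and $V_i$.

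Write $\Phi$ and $\phi$ for the standard Gaussian distribution function and density, and set

$$Z_i=(S_i,T_i)=\big(\Phi^{-1}(U_i),\Phi^{-1}(V_i)\big),\qquad \hat Z_i=(\hat S_i,\hat T_i)=\big(\Phi^{-1}(\hat U_i),\Phi^{-1}(\hat V_i)\big).$$

The density of $Z_i$ is $g(s,t)=c(\Phi(s),\Phi(t))\phi(s)\phi(t)$. Let $K_h(x)=\phi(x/h)/h$ and $\boldsymbol K_h(s,t)=K_h(s)K_h(t)$. The kernel estimators of $g$ with unknown and with known margins are

$$\hat g(z)=\frac1n\sum_{i=1}^n\boldsymbol K_h(z-\hat Z_i),\qquad g^*(z)=\frac1n\sum_{i=1}^n\boldsymbol K_h(z-Z_i).$$

Throughout, $(u,v)\in(0,1)^2$ is fixed and $z=(s,t)=(\Phi^{-1}(u),\Phi^{-1}(v))$. The TKE is

$$\hat c_t(u,v)=\frac{\hat g(z)}{\phi(s)\phi(t)}. \tag{2.1}$$

### 2.2 Modified transformation-kernel estimator

Let $\boldsymbol p(s,t)=(s^2+t^2,\ st)^\top$, and let $\boldsymbol\theta=(\theta_1,\theta_2)^\top$ be the tapering parameters. The MTK is

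$$\hat c_m(u,v)=J\,\hat c_t(u,v),\qquad J=\frac{e^{-\boldsymbol\theta^\top\boldsymbol p(z)}}{\eta},\qquad \eta=\int_{\mathbb R^2}e^{-\boldsymbol\theta^\top\boldsymbol p(\xi)}\,\hat g(\xi)\,d\xi. \tag{2.2}$$

By a change of variables, $\eta$ is the constant that makes $\hat c_m$ integrate to one over the unit square. Thus (2.2) is the estimator (2.4) of Wen and Wu with Gaussian kernels.

## 3 Asymptotic properties

Let $\Delta$ denote the Laplacian, and define

$$\boldsymbol B(z)=\mathbb E\,\boldsymbol p(Z_1)-\boldsymbol p(z)=\begin{pmatrix}2-s^2-t^2\\ \mathbb E[S_1T_1]-st\end{pmatrix},\qquad b_t(u,v)=\frac{h^2\,\Delta g(z)}{2\phi(s)\phi(t)}.$$

The asymptotic bias and variance of the MTK are given by

$$b_m(u,v)=b_t(u,v)+\boldsymbol\theta^\top\boldsymbol B(z)\,c(u,v),\qquad \sigma_m^2(u,v)=\frac{c(u,v)}{4\pi\phi(s)\phi(t)}.$$

**Theorem 1.** *Let $(u,v)\in(0,1)^2$. Under Assumptions A1–A3 in Appendix A,*

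$$\sqrt{nh^2}\,\big(\hat c_m(u,v)-c(u,v)-b_m(u,v)\big)\xrightarrow{d}\mathcal N\big(0,\sigma_m^2(u,v)\big).$$

**Remark 1.** *Assumptions 1–5 of Wen and Wu imply A1–A3 at every $(u,v)\in(0,1)^2$, as we check in Appendix A. Theorem 1 therefore contains their Theorem 1. For $h\sim n^{-a}$, it extends the range $1/6\le a<1/4$ to $1/6\le a<1/2$. If $c(u,v)=0$, the limit is the point mass at zero.*

Write $\delta=(nh^2)^{-1/2}$ for the rate of convergence. The theorem follows from two lemmas. The first shows that ranking has a negligible effect, and the second expands the normalizing constant.

**Lemma 1.** *Suppose that A1 holds, $c$ is continuous at $(u,v)$, and $h$ is nonrandom with $h\to0$ and $nh^2\to\infty$. Then $\hat g(z)-g^*(z)=o_p(\delta)$.*

**Lemma 2.** *Under A1 and A3, $\eta=1-\boldsymbol\theta^\top\mathbb E\,\boldsymbol p(Z_1)+o_p(h^2)$.*

**Remark 2.** *Ranking moves each observation by $O_p(n^{-1/2})$, and the kernel varies on the scale $h$. A first-derivative bound therefore gives only $\hat g(z)-g^*(z)=O_p(\delta)$, and Lemma 1 needs some cancellation. This comes from the fact that the ranks are a permutation of $1,\dots,n$, which is used for the term $I_3$ in Appendix B.1. Lemma 2 needs only a law of large numbers, because the sample moments in $\eta$ are multiplied by $\boldsymbol\theta=O(h^2)$.*

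## 4 Concluding remarks

With nonrandom smoothing parameters satisfying A3, the asymptotic normality of the MTK at an interior point depends only on the smoothness of $c$ near that point, and it has an elementary proof. Taking $\boldsymbol\theta=\boldsymbol 0$ gives the corresponding result for the TKE. We have not treated data-driven smoothing parameters, non-diagonal bandwidth matrices, or the separate higher-order result of Wen and Wu for Gaussian copulas.

# Appendices

## A Assumptions

**Assumption A1.** *The pairs $(X_i,Y_i)$ are i.i.d. with continuous margins, and their copula has a density $c$.*

**Assumption A2.** *The density $c$ is twice continuously differentiable in a neighborhood of $(u,v)$.*

**Assumption A3.** *The sequences $h>0$ and $\boldsymbol\theta$ are nonrandom, with $nh^2\to\infty$, $nh^6=O(1)$ and $\boldsymbol\theta=O(h^2)$.*

Assumptions 1 and 3 of Wen and Wu require an i.i.d. sample from an absolutely continuous distribution, with a copula density that is twice continuously differentiable on $(0,1)^2$. This gives A1 and A2. Their Assumptions 4 and 5 require $\boldsymbol\theta\sim h^2$ and $h\sim n^{-a}$ with $1/6\le a<1/4$, which gives A3. We do not use their Assumption 2 on the derivatives of $C$, nor the positivity and growth conditions in their Assumption 3.

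Note that A3 implies $h\to0$, $\delta\to0$ and $h^2=O(\delta)$.

## B Proofs

We take $n$ large enough that $h\le1/2$. The letter $M$ denotes a constant that does not depend on $n$ and may change from line to line.

For the empirical distribution function $F_n$ of $n$ i.i.d. uniform variables, the Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbb P(\sup_{0\le x\le 1}|F_n(x)-x|>\lambda)\le2e^{-2n\lambda^2}$ for all $\lambda>0$ (Massart, 1990). Since $\hat U_i=\frac n{n+1}F_n(U_i)$, and likewise for $\hat V_i$,

$$\varepsilon:=\max_{i\le n}\max\big(|\hat U_i-U_i|,\,|\hat V_i-V_i|\big)=O_p(n^{-1/2}). \tag{B.1}$$

### B.1 Proof of Lemma 1

*Proof.* For $x,y\in(0,1)$, define

$$k(x)=K_h\big(s-\Phi^{-1}(x)\big),\qquad l(y)=K_h\big(t-\Phi^{-1}(y)\big),\qquad w_a(x)=h^{-1}e^{-|x-a|/h}.$$

*Step 1: an envelope.* With $\zeta=(\Phi^{-1}(x)-s)/h$,

$$k(x)=\frac{\phi(\zeta)}h,\qquad h\,k'(x)=-\frac{\zeta\,\phi(\zeta)}{h\,\phi(s+h\zeta)}.$$

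Since $h\le 1/2$, we have $\phi(\zeta)/\phi(s+h\zeta)\le e^{s^2-\zeta^2/4}$. Since $\Phi$ is 1-Lipschitz, we have $|x-u|\le h|\zeta|$. Hence, arguing in the same way for $l$,

$$k+h|k'|\le Mw_u,\qquad l+h|l'|\le Mw_v. \tag{B.2}$$

Put $D_i=k(\hat U_i)-k(U_i)$ and $\tilde D_i=l(\hat V_i)-l(V_i)$. The function $w_a$ changes by at most a factor $e$ over a distance $h$. On the event $\{\varepsilon\le h\}$, the mean value theorem therefore gives, for all $i$,

$$|D_i|\le M\frac\varepsilon h\,w_u(U_i),\qquad|\tilde D_i|\le M\frac\varepsilon h\,w_v(V_i). \tag{B.3}$$

By (B.1), $\varepsilon/h=O_p(\delta)$. In particular this event has probability tending to one, so (B.3) may be used in bounds in probability.

The function $w_u(x)w_v(y)$ has integral at most 4 and tends to zero uniformly outside each neighborhood of $(u,v)$. As $c$ is integrable and is continuous at $(u,v)$,

$$\omega:=\int_0^1\!\!\int_0^1w_u(x)w_v(y)\,|c(x,y)-c(u,v)|\,dx\,dy\to0.$$

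Thus $W_i=w_u(U_i)w_v(V_i)$ satisfies

$$\mathbb EW_i\le4c(u,v)+\omega=O(1),\qquad \mathbb EW_i^2\le h^{-2}\,\mathbb EW_i=O(h^{-2}). \tag{B.4}$$

*Step 2: reduction to one ranked coordinate.* We have

$$\hat g(z)-g^*(z)=\frac1n\sum_iD_i\,l(V_i)+\frac1n\sum_ik(U_i)\tilde D_i+\frac1n\sum_iD_i\tilde D_i.$$

By (B.3) and (B.4), the last term is bounded in absolute value by $M(\varepsilon/h)^2\,n^{-1}\sum_iW_i=O_p(\delta^2)$. The first two terms are symmetric in the two coordinates, so it suffices to show that the first is $o_p(\delta)$.

*Step 3: conditioning and a Riemann sum.* Let

$$m(x)=\int_0^1l(y)c(x,y)\,dy,\qquad\gamma=c(u,v)\int_0^1l(y)\,dy=O(1).$$

Because $U_i$ is uniform, $m(U_i)=\mathbb E[l(V_i)\mid U_i]$. Write the first term as

$$\frac1n\sum_iD_i\{l(V_i)-m(U_i)\}+\frac1n\sum_iD_i\{m(U_i)-\gamma\}+\frac\gamma n\sum_iD_i\equiv I_1+I_2+I_3.$$

Given $U_1,\dots,U_n$, the $D_i$ are constants and the variables $l(V_i)-m(U_i)$ are independent and centered. Therefore

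$$\mathbb E[I_1^2\mid U_1,\dots,U_n]\le\frac1{n^2}\sum_iD_i^2\,\mathbb E[l(V_i)^2\mid U_i].$$

By (B.2)–(B.4), the right side is at most $M(\varepsilon/h)^2\,n^{-2}\sum_i\mathbb E[W_i^2\mid U_i]=O_p(\delta^4)$. The conditional Chebyshev inequality gives $I_1=O_p(\delta^2)$.

Next, $m(x)-\gamma=\int_0^1l(y)\{c(x,y)-c(u,v)\}\,dy$, so (B.2) gives $\mathbb E\big[w_u(U_i)\,|m(U_i)-\gamma|\big]\le M\omega$. By (B.3), $I_2=O_p(\delta\omega)$.

Finally, the ranks are a permutation of $1,\dots,n$, so

$$\frac1n\sum_iD_i=\frac1n\sum_{j=1}^nk\Big(\frac j{n+1}\Big)-\frac1n\sum_{i=1}^nk(U_i).$$

As $j/(n+1)\in[(j-1)/n,\,j/n]$, the first average differs from $\int_0^1k$ by at most $n^{-1}\int_0^1|k'|\le M/(nh)$. The second average has mean $\int_0^1k$ and variance at most $n^{-1}\int_0^1k^2\le M/(nh)$. Hence $I_3=O_p((nh)^{-1/2})=O_p(\delta\sqrt h)$.

Since $\delta$, $\omega$ and $h$ tend to zero, all three terms are $o_p(\delta)$. $\square$

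### B.2 Proof of Lemma 2

*Proof.* The Gaussian tail bound $\Phi(-|y|)\le e^{-y^2/2}$ gives $e^{\{\Phi^{-1}(x)\}^2/4}\le x^{-1/2}+(1-x)^{-1/2}$. Also $e^{|\hat Z_i|^2/8}\le\frac12\big(e^{\hat S_i^2/4}+e^{\hat T_i^2/4}\big)$. Summing over the ranks, we get

$$\frac1n\sum_ie^{|\hat Z_i|^2/8}\le\frac2n\sum_{j=1}^n\Big(\frac{n+1}j\Big)^{1/2}\le6. \tag{B.5}$$

The density $\hat g$ is the equal mixture of the laws $\mathcal N(\hat Z_i,h^2\boldsymbol I)$. With $N$ a standard bivariate Gaussian vector, (B.5) therefore gives

$$\int e^{|\xi|^2/16}\,\hat g(\xi)\,d\xi\le6\,\mathbb Ee^{|N|^2/8}=8.$$

Now $|\boldsymbol p(\xi)|\le2|\xi|^2$ and $|e^{-x}-1+x|\le x^2e^{|x|}$. Once $|\boldsymbol\theta|\le1/64$, it follows that

$$\big|e^{-\boldsymbol\theta^\top\boldsymbol p(\xi)}-1+\boldsymbol\theta^\top\boldsymbol p(\xi)\big|\le M|\boldsymbol\theta|^2e^{|\xi|^2/16}.$$

Integrate against $\hat g$, and use $\int\boldsymbol p\,\hat g=n^{-1}\sum_i\boldsymbol p(\hat Z_i)+(2h^2,0)^\top$. This shows that $\eta$ is finite and that

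$$\eta=1-\boldsymbol\theta^\top\frac1n\sum_i\boldsymbol p(\hat Z_i)+O(h^4).$$

It remains to show that $n^{-1}\sum_i\boldsymbol p(\hat Z_i)\to\mathbb E\,\boldsymbol p(Z_1)$ in probability. The pairs $(\hat Z_i,Z_i)$ are identically distributed over $i$. Hence (B.5) gives $\mathbb Ee^{|\hat Z_1|^2/8}\le6$, and $\boldsymbol p(\hat Z_1)$ is uniformly integrable in $n$. By (B.1) and continuity, $\boldsymbol p(\hat Z_1)\to\boldsymbol p(Z_1)$ in probability, and therefore in mean. Consequently

$$\mathbb E\Big|\frac1n\sum_i\{\boldsymbol p(\hat Z_i)-\boldsymbol p(Z_i)\}\Big|\le\mathbb E\big|\boldsymbol p(\hat Z_1)-\boldsymbol p(Z_1)\big|\to0.$$

The law of large numbers for $\boldsymbol p(Z_i)$ completes the proof. $\square$

### B.3 Proof of Theorem 1

*Proof.* We start with known margins. By A2, $g$ is twice continuously differentiable near $z$, and

$$(\boldsymbol K_b*g)(z)=g(z)+\tfrac12b^2\Delta g(z)+o(b^2)\qquad\text{as }b\to0. \tag{B.6}$$

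Indeed, (B.6) holds without remainder when $g$ is replaced by its second-order Taylor polynomial $P$ at $z$. For any $\alpha>0$, we have $|g(\xi)-P(\xi)|\le\alpha|\xi-z|^2$ on some ball around $z$, and this ball contributes at most $2\alpha b^2$ to the remainder. Its complement contributes an exponentially small amount, because $g$ is integrable and $P$ is a polynomial.

Taking $b=h$ in (B.6) gives $\mathbb Eg^*(z)=g(z)+\frac12h^2\Delta g(z)+o(\delta)$, since $h^2=O(\delta)$. Taking $b=h/\sqrt2$ and using $\boldsymbol K_h^2=(4\pi h^2)^{-1}\boldsymbol K_{h/\sqrt2}$ gives $\delta^{-2}\operatorname{var}g^*(z)\to g(z)/(4\pi)$.

The variable $\delta^{-1}\{g^*(z)-\mathbb Eg^*(z)\}$ is a sum of $n$ independent centered terms, each bounded by $(n\delta h^2)^{-1}=\delta\to0$. By Lindeberg's theorem it converges in distribution to $\mathcal N(0,g(z)/(4\pi))$. When $g(z)=0$, this follows instead from Chebyshev's inequality.

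Lemma 1 allows us to replace $g^*(z)$ by $\hat g(z)$. Dividing by $\phi(s)\phi(t)$ and suppressing the arguments, we obtain

$$\delta^{-1}(\hat c_t-c-b_t)\xrightarrow{d}\mathcal N(0,\sigma_m^2). \tag{B.7}$$

In particular, $\hat c_t\to c$ in probability.

By (2.2) and Lemma 2, $J=1+\boldsymbol\theta^\top\boldsymbol B+o_p(h^2)$. In the identity

$$\hat c_m-c-b_m=(\hat c_t-c-b_t)+(J-1-\boldsymbol\theta^\top\boldsymbol B)\,\hat c_t+\boldsymbol\theta^\top\boldsymbol B\,(\hat c_t-c),$$

the last two terms are therefore $o_p(h^2)$, and hence $o_p(\delta)$. The theorem follows from (B.7) and Slutsky's lemma. $\square$
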